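\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PSD}{\mathcal{PSD}}
\newcommand{\DN}{\mathcal{DN}}
\newcommand{\SPN}{\mathcal{SPN}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{On Standard Quadratic Programs with Nearly Exact\\ Doubly Nonnegative Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard quadratic program minimizes a quadratic form over the unit simplex. G\"okmen and Y{\i}ld{\i}r{\i}m described the instances with an exact doubly nonnegative relaxation as an infinite union of convex cones. We prove a sharp quantitative version of their characterization. If the entries of an instance lie in $[-1,1]$ and its relaxation gap is $\gamma$, then adding a linear term with coefficients of size $O(\gamma^{1/3})$ makes the relaxation exact. The constant does not depend on the dimension $n$. The exponent $1/3$ is optimal for every $n\ge5$, even if arbitrary perturbations are allowed. We also show that $n^{\Theta(1/\eps^2)}$ convex sets are necessary and sufficient to describe the exact instances to accuracy $\eps$, and that the set of exact instances is the closure of its interior. Finally, the distance to this set can be computed to accuracy $\eps$ in time $n^{O(1/\eps^2)}$, and the order of this exponent is optimal under the Gap Exponential Time Hypothesis.
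\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\cS^n$ be the space of real symmetric matrices of order $n$. The standard quadratic program associated with $Q\in\cS^n$ is
\[
\textrm{(StQP)}\qquad \nu(Q)=\min\{x^TQx: x\in\Delta_n\},\qquad \Delta_n=\{x\in\R^n: e^Tx=1,\ x\ge0\},
\]
where $e$ is the all-ones vector. Its basic properties and applications are discussed in \cite{Bomze}. It is NP-hard by the Motzkin--Straus formulation of the clique number \cite{MS}.

The doubly nonnegative relaxation of (StQP) is a semidefinite program whose value $\ell(Q)$ bounds $\nu(Q)$ from below (see Section~\ref{sec:prelim}). We call $Q$ \emph{exact} if $\ell(Q)=\nu(Q)$, and write $\cQ^n$ for the set of exact matrices. The main theorem of G\"okmen and Y{\i}ld{\i}r{\i}m \cite{GY} states that
\begin{equation}\label{eq:GY}
\cQ^n=\bigcup_{x\in\Delta_n}(\cP_x+\cN_x+\cL).
\end{equation}
Here $\cP_x$ and $\cN_x$ consist of the positive semidefinite and the nonnegative matrices, respectively, whose quadratic forms vanish at $x$, and $\cL$ consists of the constant matrices.

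This description does not say whether an instance with a small positive gap resembles an exact one. It also involves a continuum of cones, so it does not yield a recognition algorithm. The complexity of membership in $\cQ^n$ and the topological properties of $\cQ^n$ are left open in \cite[Section~7]{GY}.

Our aim is a quantitative form of \eqref{eq:GY} with optimal rates. Let $\|\cdot\|$ denote the largest absolute value of an entry, and define the gap, the distance to exactness, and a scale parameter by
\[
\gamma(Q)=\nu(Q)-\ell(Q),\qquad \delta(Q)=\min_{Q'\in\cQ^n}\|Q-Q'\|,\qquad \rho(Q)=\max_iQ_{ii}-\ell(Q).
\]
We always have $\rho(Q)\le2\|Q\|$. We obtain the following results.

\begin{enumerate}
\item For every $n$ and every $Q\in\cS^n$,
\begin{equation}\label{eq:main}
\tfrac12\,\gamma(Q)\ \le\ \delta(Q)\ \le\ 3\,\rho(Q)^{2/3}\,\gamma(Q)^{1/3}.
\end{equation}
For the upper bound, it suffices to add a linear function to the objective, and we give an explicit decomposition of the form \eqref{eq:GY} for the resulting matrix. The case of zero gap is the characterization of \cite{GY} (see Section~\ref{sec:stable}).

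\item The exponent $1/3$ in \eqref{eq:main} cannot be increased for any $n\ge5$ (see Section~\ref{sec:sharp}).

\item Up to a relative error of $O(1/\sqrt k)$, the union in \eqref{eq:GY} may be restricted to the points $x$ for which $kx$ is integral. Using this, we show that $\cQ^n$ is the closure of its interior, with estimates that do not depend on $n$ (see Section~\ref{sec:finite}).

\item The rate $1/\sqrt k$ is optimal. Moreover, for small fixed $\eps$ and large $n$, every description of $\cQ^n$ to accuracy $\eps$ as a union of convex sets needs $n^{\Omega(1/\eps^2)}$ sets (see Section~\ref{sec:cover}).

\item For $\|Q\|\le1$, the distance $\delta(Q)$ can be computed to accuracy $\eps$ by solving $n^{O(1/\eps^2)}$ semidefinite programs. Membership in $\cQ^n$ is strongly NP-hard, and the order $1/\eps^2$ of the exponent is optimal for all algorithms under the Gap Exponential Time Hypothesis (see Section~\ref{sec:complexity}).
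\end{enumerate}

The remainder of this section covers earlier work and notation, and Section~\ref{sec:prelim} collects the background. Section~\ref{sec:near} proves \eqref{eq:main} and its sharpness. Section~\ref{sec:finite} treats the finite description and the interior of $\cQ^n$. Section~\ref{sec:far} constructs instances that are far from $\cQ^n$ and derives the lower bounds from them. Section~\ref{sec:conc} lists some remaining questions.

\subsection{Literature Review}

The doubly nonnegative relaxation comes from the completely positive formulation of (StQP) in \cite{BDKRQT}. It is always exact for $n\le4$ by a theorem of Diananda \cite{Diananda}. Besides proving \eqref{eq:GY}, G\"okmen and Y{\i}ld{\i}r{\i}m \cite{GY} established exactness for convex instances, for instances with a smallest entry on the diagonal, and for instances arising from perfect graphs. More recently, Blekherman, Dey, Dunbar, and Kocuk \cite{BDDK} proved exactness for matrices with ordered off-diagonal entries, and Chen \cite{Chen} proved it with high probability in several random models. These results give conditions under which the gap vanishes, whereas \eqref{eq:main} applies to every instance.

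For quadratically constrained problems, the region of exactness of the semidefinite relaxation is studied in \cite{CHS}, and conditions under which exactness survives a perturbation are given in \cite{CAPT}. We ask instead how large a perturbation is needed to create exactness. Since $\gamma$ is continuous and semialgebraic, the \L ojasiewicz inequality \cite{BCR} bounds $\delta$ on the unit ball by a multiple of some power of $\gamma$, but the constant and the exponent may depend on $n$. Sturm's error bounds \cite{Sturm} concern a fixed linear matrix inequality, and do not directly apply to the nonconvex set $\cQ^n$. We know of no earlier explicit upper bound on $\delta$ in terms of $\gamma$. The idea of turning approximate optimality into optimality by a linear perturbation goes back, for convex functions, to Br{\o}ndsted and Rockafellar \cite{BR}.

Several related recognition problems are known to be hard. Busygin and Pasechnik \cite{BP} showed that it is NP-hard to decide whether the stability number of a graph equals its clique partition number, even if a minimum clique partition is given. NP-hardness of membership in $\cQ^n$ under Turing reductions can be deduced from their theorem. Vargas \cite{Vargas} proved hardness of deciding finite convergence of the Lasserre hierarchy for (StQP), and Bhardwaj \cite{Bhardwaj} proved hardness of recognizing exactness of the maximum cut relaxation for unweighted graphs. What we add is the complexity of the \emph{distance} to exactness, with matching upper and lower bounds. For comparison, $\nu(Q)$ itself can be approximated to accuracy $\eps\|Q\|$ by inspecting only $n^{O(1/\eps)}$ grid points \cite{BdK}.

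We use two standard techniques. The first is Maurey's sampling argument \cite{Pisier}, which is closely related to the grid estimates of \cite{BdK}. The second is the conflict graph of Feige et al.\ \cite{FGLSS}, applied to groups of clauses as in parameterized inapproximability (see \cite{CCK}).

\subsection{Notation}

We write $e_j$ for the $j$th unit vector, $I$ for the identity matrix, $E=ee^T$, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For both vectors and matrices, $\|\cdot\|$ is the largest absolute value of an entry, and $\dist$ refers to this norm. The Euclidean norm is $\|\cdot\|_2$. The support of $x\in\Delta_n$ is $A(x)=\{j:x_j>0\}$, and
\[
\mathbf F(x)=\{w\in\Delta_n:A(w)\subseteq A(x)\}
\]
is the smallest face of $\Delta_n$ that contains $x$. For an index set $A$, the matrix $M[A]\in\cS^n$ agrees with $M\in\cS^n$ on $A\times A$ and is zero elsewhere. For $c\in\R^n$, we put
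\[
L(c)=\tfrac12(ce^T+ec^T).
\]
Then $\|L(c)\|=\|c\|$, $L(e)=E$, and $x^TL(c)x=c^Tx$ on $\Delta_n$. Thus, replacing $Q$ by $Q+L(c)$ adds the linear function $c^Tx$ to the objective of (StQP).

\section{Preliminaries}\label{sec:prelim}

This section recalls the relaxation, the characterization of \cite{GY}, and the optimality conditions, and then records some elementary estimates.

\subsection{The Relaxation and Its Exact Instances}

Let $\PSD^n$ and $\cN^n$ be the cones of positive semidefinite and of entrywise nonnegative matrices in $\cS^n$. Put $\DN^n=\PSD^n\cap\cN^n$ and $\SPN^n=\PSD^n+\cN^n$. The doubly nonnegative relaxation and its dual are
\begin{align*}
\textrm{(DN-P)}\qquad \ell(Q)&=\min\{\langle Q,X\rangle:\langle E,X\rangle=1,\ X\in\DN^n\},\\
\textrm{(DN-D)}\qquad \ell(Q)&=\max\{\lambda:Q-\lambda E\in\SPN^n\}.
\end{align*}
Both problems are strictly feasible, so their values agree and are attained. Let $\cL=\{\lambda E:\lambda\in\R\}$ and, for $x\in\Delta_n$, let
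\begin{align*}
\cP_x&=\{P\in\PSD^n:x^TPx=0\}=\{P\in\PSD^n:Px=0\},\\
\cN_x&=\{N\in\cN^n:x^TNx=0\}=\{N\in\cN^n:N[A(x)]=0\},\\
\cQ_x&=\{Q\in\cS^n:x^TQx=\nu(Q)=\ell(Q)\}.
\end{align*}
Note that $\cN_x\subseteq\cN_y$ whenever $y\in\mathbf F(x)$.

\begin{theorem}[G\"okmen and Y{\i}ld{\i}r{\i}m {\cite[Proposition 3.1]{GY}}]\label{thm:GY}
For every $x\in\Delta_n$, the set $\cQ_x$ is the convex cone $\cP_x+\cN_x+\cL$. If $Q=P+N+\lambda E$ with $P\in\cP_x$ and $N\in\cN_x$, then $\lambda=\ell(Q)=\nu(Q)$.
\end{theorem}

\subsection{Optimality Conditions}

The following facts are classical (see, e.g., \cite[Lemma 3.4]{GY}).

\begin{lemma}\label{lem:opt}
Let $R\in\cS^n$, $y\in\Delta_n$, and $M=R-(y^TRy)E$.
\begin{enumerate}
\item[(i)] If $y$ minimizes $w^TRw$ over $\mathbf F(y)$, then $M[A(y)]\in\cP_y$.
\item[(ii)] If $y$ minimizes $w^TRw$ over $\Delta_n$, then $My\ge0$, and $(My)_j=0$ for $j\in A(y)$.
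\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the form $w^TMw$ is nonnegative for all $w\ge0$ supported in $A(y)$, and it vanishes at $y$. Hence $y$ is a local minimizer of this form on the subspace of vectors supported in $A(y)$, and the form is positive semidefinite on that subspace. Part (ii) restates the KKT conditions.
\end{proof}

\subsection{Elementary Estimates}

\begin{lemma}\label{lem:basic}
Let $Q\in\cS^n$.
\begin{enumerate}
\item[(i)] We have $0\le\gamma(Q)\le\rho(Q)\le2\|Q\|$.
\item[(ii)] The functions $\nu$ and $\ell$ are $1$-Lipschitz. In particular, $\cQ^n$ and each $\cQ_x$ are closed, and $\gamma(Q)\le2\delta(Q)$.
\item[(iii)] If $Q=P+N+\ell(Q)E$ with $P\in\PSD^n$ and $N\in\cN^n$, then $\|P\|\le\rho(Q)$, and $\|Py\|^2\le\rho(Q)\,y^TPy$ for all $y\in\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every feasible solution of (DN-P), including $xx^T$ for $x\in\Delta_n$, has nonnegative entries that sum to one. This gives (ii), and also $-\|Q\|\le\ell(Q)\le\nu(Q)\le\min_iQ_{ii}$, which gives (i). In (iii), we have $P_{ii}\le Q_{ii}-\ell(Q)\le\rho(Q)$ for all $i$. The assertions follow from the Cauchy--Schwarz inequalities $P_{ij}^2\le P_{ii}P_{jj}$ and $(Py)_i^2\le P_{ii}\,y^TPy$.
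\end{proof}

The parametrization of $\cP_y$ in \cite[Lemma 3.3]{GY} can be read as a linear perturbation.

\begin{lemma}\label{lem:center}
If $P\in\PSD^n$ and $y\in\Delta_n$, then $P-L(2Py)\in\cP_y+\cL$.
\end{lemma}
\begin{proof}
We have $P-L(2Py)+(y^TPy)E=(I-ey^T)P(I-ye^T)\in\cP_y$.
\end{proof}

\section{Standard Quadratic Programs with Small Gaps}\label{sec:near}

We now extend Theorem~\ref{thm:GY} to instances with an arbitrary gap, and then show that the resulting estimate has the correct order.

\subsection{A Stable Characterization}\label{sec:stable}

Write $Q=P+N+\ell(Q)E$. If the gap is small, then $x^TPx$ and $x^TNx$ are small at a minimizer $x$. However, $N$ may still have large entries on $A(x)\times A(x)$, so we cannot simply delete them. Instead, we mix a small fraction of $P$ into $N$ and move to a face on which this mixture is convex. On that face, the mixture can be counted as part of the positive semidefinite term.

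\begin{theorem}\label{thm:main}
Let $Q\in\cS^n$, $x\in\Delta_n$, and $\eta=x^TQx-\ell(Q)$. There exist $y\in\mathbf F(x)$ and $c\in\R^n$ such that
\[
Q+L(c)\in\cP_y+\cN_y+\cL\qquad\text{and}\qquad\|c\|\le3\,\rho(Q)^{2/3}\,\eta^{1/3}.
\]
If $\eta=0$, then one can take $y=x$.
\end{theorem}
\begin{proof}
Let $\rho=\rho(Q)$. By (DN-D), we can write $Q=P+N+\ell(Q)E$ with $P\in\PSD^n$ and $N\in\cN^n$, so that $\eta=x^TPx+x^TNx$. If $\eta>\rho$, we replace $x$ by a vertex of $\mathbf F(x)$, which reduces $\eta$ to at most $\rho$. If $\eta=0$, then $P\in\cP_x$ and $N\in\cN_x$, and we take $y=x$ and $c=0$. We may therefore assume that $0<\eta\le\rho$. Define
\[
\tau=(\eta/\rho)^{1/3}\in(0,1],\qquad R=\tau P+N.
\]
Let $y$ minimize $w^TRw$ over $\mathbf F(x)$, and put $\theta=y^TRy$. Then
\[
\tau\,y^TPy\le\theta\le x^TRx\le\eta=\rho\tau^3.
\]
Hence $y^TPy\le\rho\tau^2$, and Lemma~\ref{lem:basic}(iii) gives
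\begin{equation}\label{eq:Py}
\|Py\|\le\rho\tau.
\end{equation}

Let $A=A(y)$ and $M=R-\theta E$. Since $\mathbf F(y)\subseteq\mathbf F(x)$, Lemma~\ref{lem:opt}(i) shows that $M[A]\in\cP_y$. Since $\|P\|\le\rho$ and $N\in\cN^n$, every entry of $M$ is at least $-\beta$, where $\beta=\rho\tau+\rho\tau^3$. Let $z\in\{0,1\}^n$ be the indicator vector of the complement of $A$, and set
\[
N'=M-M[A]+L(2\beta z).
\]
If $i,j\in A$, then $N'_{ij}=0$. Otherwise, $N'_{ij}=M_{ij}+\beta(z_i+z_j)\ge0$. Thus $N'\in\cN_y$.

Now define
\[
c=\beta(2z-e)-2(1-\tau)Py.
\]
Since $Q=(1-\tau)P+M+(\ell(Q)+\theta)E$, we obtain
\[
Q+L(c)=(1-\tau)\bigl(P-L(2Py)\bigr)+M[A]+N'+(\ell(Q)+\theta-\beta)E.
\]
By Lemma~\ref{lem:center}, the right-hand side lies in $\cP_y+\cN_y+\cL$. Finally, by \eqref{eq:Py},
\[
\|c\|\le\beta+2(1-\tau)\rho\tau=\rho\tau(3-2\tau+\tau^2)\le3\rho\tau=3\rho^{2/3}\eta^{1/3}.\qedhere
\]
\end{proof}

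Taking $x$ to be an optimal solution of (StQP) and using Lemma~\ref{lem:basic}(ii), we obtain \eqref{eq:main}.

\begin{corollary}\label{cor:main}
For every $Q\in\cS^n$,
\[
\tfrac12\,\gamma(Q)\le\delta(Q)\le\min\{\|c\|:Q+L(c)\in\cQ^n\}\le3\,\rho(Q)^{2/3}\,\gamma(Q)^{1/3}.
\]
\end{corollary}

Two remarks are in order. First, adding $L(c)$ does not change $d^TQd$ for any $d$ with $e^Td=0$. The nearby exact instance therefore has the same curvature along the simplex as $Q$, and the same convexity graph in the sense of \cite[Section 5]{GY}.

Second, once $x$, $P$, and $N$ are given, no nonconvex problem has to be solved. The proof only requires that $y\in\mathbf F(x)$, that $y^TRy\le x^TRx$, and that $y$ be optimal on $\mathbf F(y)$. To find such a point, start at $x$. While $w^TRw$ is not convex on the current face, take a line of negative curvature in that face through the current point, and move to the better endpoint. This shrinks the support without increasing the value. After at most $n-1$ steps, it remains to solve one convex quadratic program.

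\subsection{Optimality of the Exponent}\label{sec:sharp}

Fix $n\ge5$. For $t\ge0$, define $Q_t\in\cS^n$ by
\begin{equation}\label{eq:Qt}
\begin{split}
x^TQ_tx={}&(3tx_1-2x_2-x_3+x_4)^2+(3tx_1-x_2-2x_3+x_5)^2+t\,x_2x_3\\
&+2(x_1x_4+x_1x_5+x_2x_5+x_3x_4)+2(e^Tx)\sum_{j\ge6}x_j.
\end{split}
\end{equation}

\begin{proposition}\label{prop:sharp}
For all sufficiently small $t>0$,
\[
\rho(Q_t)\le5,\qquad\gamma(Q_t)\le t^3,\qquad\delta(Q_t)>t/80.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:Qt}, we have $Q_t\in\SPN^n$. The form takes the value $t^3$ at $(1,t,t,0,\dots,0)$, whose entries sum to at least one. Hence
\begin{equation}\label{eq:Qtval}
0\le\ell(Q_t)\le\nu(Q_t)\le t^3.
\end{equation}
For small $t$, the largest diagonal entry of $Q_t$ is $5$. This proves the first two inequalities.

Suppose that the third fails along a sequence $t\downarrow0$. For each such $t$, choose $y\in\Delta_n$ and $Q'\in\cQ_y$ with $\|Q'-Q_t\|\le t/80$, and put $M=Q'-\nu(Q')E$. By Lemma~\ref{lem:basic}(ii) and \eqref{eq:Qtval}, for small $t$,
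\begin{equation}\label{eq:epsM}
\eps:=\|M-Q_t\|\le t/40+t^3<t/36.
\end{equation}

We first locate $y$. If $x\in\Delta_n$ and $x^TQ_0x=0$, then $x_j=0$ for $j\ge6$, and
\[
x_4=2x_2+x_3,\qquad x_5=x_2+2x_3,\qquad x_2x_5=x_3x_4=0.
\]
These equations force $x=e_1$. Since $M\to Q_0$ and $y^TMy=0$, compactness gives $y\to e_1$. Therefore $(My)_j\to(Q_0)_{j1}=1$ for every $j\ge4$. By Lemma~\ref{lem:opt}(ii), for small $t$, we have $y_j=0$ for all $j\ge4$. We may also assume that $y_1\ge1/2$ and $t\le1$.

We claim that $y_2>0$ and $y_3>0$. By \eqref{eq:Qt},
\[
(Q_ty)_2=-9ty_1+5y_2+(4+t/2)y_3,\qquad (Q_ty)_3=-9ty_1+(4+t/2)y_2+5y_3.
\]
Suppose that $y_2=0$. From $(My)_2\ge0$, we get $\frac92y_3\ge9ty_1-\eps>0$. Hence $(My)_3=0$, which gives $5y_3\le9ty_1+\eps$. Together, these inequalities yield $9ty_1\le19\eps$, contradicting \eqref{eq:epsM}. The case $y_3=0$ is symmetric.

By Theorem~\ref{thm:GY}, we have $M=P+N$ with $P\in\cP_y$ and $N\in\cN_y$, and the claim implies that $N_{23}=0$. Let $W\in\cS^n$ have the principal submatrix
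\[
\begin{bmatrix}2&-1&3&0\\-1&2&0&3\\3&0&6&3\\0&3&3&6\end{bmatrix}
\]
on the indices $2,3,4,5$, and zeros elsewhere. This submatrix is the Gram matrix of $a$, $b$, $2a+b$, $a+2b$, where $a=(1,-1,0)$ and $b=(0,1,-1)$. Thus $W\in\PSD^n$. Its only negative entries are $W_{23}=W_{32}$, so
\[
\langle M,W\rangle=\langle P,W\rangle+\langle N,W\rangle\ge0.
\]
On the other hand, $W$ annihilates the coefficient vectors of both squares in \eqref{eq:Qt}, and it vanishes in all positions that occur in the second line of \eqref{eq:Qt}. Hence $\langle Q_t,W\rangle=-t$. The absolute values of the entries of $W$ sum to $36$, so $\langle M,W\rangle\le-t+36\eps<0$. This is a contradiction.
\end{proof}

Consequently, for fixed $n\ge5$, no bound of the form $\delta(Q)=O(\gamma(Q)^\alpha)$ with $\alpha>1/3$ holds on the unit ball. Since $5^{2/3}<3$, the best constant in the upper bound of \eqref{eq:main} lies between $1/240$ and $3$ for every $n\ge5$.

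These results also determine the largest order of contact between $\SPN^n$ and the boundary $\partial\COP^n=\{M:\nu(M)=0\}$ of the copositive cone. For $M\in\partial\COP^n$, Lemma~\ref{lem:basic}(ii) and shifts by multiples of $E$ give
\[
\dist(M,\SPN^n)=\gamma(M),\qquad\delta(M)\le\dist(M,\partial\COP^n\cap\SPN^n)\le2\delta(M).
\]
If in addition $\|M\|\le1$, it follows that
\[
\dist(M,\partial\COP^n\cap\SPN^n)\le10\,\dist(M,\SPN^n)^{1/3},
\]
and the exponent is again optimal for every $n\ge5$.

\section{A Finite Description of the Exact Instances}\label{sec:finite}

In this section, we replace the continuum of cones in \eqref{eq:GY} by finitely many, at the price of an error that does not depend on $n$. The same argument then gives information on the interior of $\cQ^n$.

\subsection{Cones Associated with Grid Points}

For an integer $k\ge1$, let $\Delta_{n,k}=\{y\in\Delta_n:ky\in\mathbb Z^n\}$. This set has at most $n^k$ points, and each has a support of size at most $k$. We need the following case of Maurey's argument \cite{Pisier}.

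\begin{lemma}\label{lem:sample}
If $x\in\Delta_n$ and $P\in\cP_x$, then some $y\in\Delta_{n,k}\cap\mathbf F(x)$ satisfies $y^TPy\le\|P\|/k$.
\end{lemma}
\begin{proof}
Let $y$ be the average of $k$ independent random vectors, each equal to $e_j$ with probability $x_j$. The expectation of $y^TPy$ is $(1-\frac1k)x^TPx+\frac1k\sum_jx_jP_{jj}\le\|P\|/k$.
\end{proof}

\begin{proposition}\label{prop:grid}
For every $Q\in\cQ^n$ and $k\ge1$, there exist $y\in\Delta_{n,k}$ and $c\in\R^n$ such that $Q+L(c)\in\cQ_y$ and $\|c\|\le2\rho(Q)/\sqrt k$.
\end{proposition}
\begin{proof}
Write $Q=P+N+\ell(Q)E$ with $P\in\cP_x$ and $N\in\cN_x$ for some $x\in\Delta_n$. Choose $y$ by Lemma~\ref{lem:sample}, and let $c=-2Py$. Since $N\in\cN_y$, Lemma~\ref{lem:center} gives $Q+L(c)\in\cQ_y$. The bound on $c$ follows from Lemma~\ref{lem:basic}(iii).
\end{proof}

\begin{corollary}\label{cor:grid}
If $Q\in\cS^n$ and $\|Q\|\le1$, then
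\[
\delta(Q)\le\min_{y\in\Delta_{n,k}}\dist(Q,\cQ_y)\le\delta(Q)+8/\sqrt k.
\]
\end{corollary}
\begin{proof}
Since $0\in\cQ^n$, a nearest point $Q'\in\cQ^n$ to $Q$ satisfies $\|Q'\|\le2$, and so $\rho(Q')\le4$. Apply Proposition~\ref{prop:grid} to $Q'$.
\end{proof}

\subsection{The Interior of the Set of Exact Instances}

The next result places a ball of exact instances near every exact instance, with a radius that is independent of the dimension.

\begin{proposition}\label{prop:interior}
Let $Q\in\cQ^n$ with $\|Q\|\le1$, and let $\eps=1/\sqrt k$ for an integer $k\ge1$. There exists $\widetilde Q\in\cS^n$ with $\|\widetilde Q-Q\|\le20\eps$ such that $\widetilde Q+D\in\cQ^n$ for all $D\in\cS^n$ with $\|D\|\le\eps^3$. In particular, the cone $\cQ^n$ is the closure of its interior.
\end{proposition}
\begin{proof}
Write $Q=P+N+\lambda E$ with $P\in\cP_x$ and $N\in\cN_x$, so that $\|P\|\le\rho(Q)\le2$. By Lemma~\ref{lem:sample}, there is $y\in\Delta_{n,k}\cap\mathbf F(x)$ with $y^TPy\le2\eps^2$. Let $A=A(y)$, let $z$ be the indicator vector of its complement, and define
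\[
\widetilde Q=Q+\eps I[A]+L(20\eps z-2\eps y).
\]
Then $\|\widetilde Q-Q\|\le20\eps$.

Let $\|D\|\le\eps^3$. The spectral norm of $D[A]$ is at most $k\eps^3=\eps$, so the matrix $K=P+\eps I[A]+D[A]$ is positive semidefinite. With $c=18\eps z-2\eps y$, we have
\begin{equation}\label{eq:int}
\widetilde Q+D=K+L(c)+N'+\lambda E,\qquad N'=N+D-D[A]+L(2\eps z)\in\cN_y.
\end{equation}
Let $w$ minimize $\phi(v)=v^TKv+c^Tv$ over $\mathbf F(y)$. On this face,
\[
\phi(v)=v^TPv+v^TDv+\eps\|v-y\|_2^2-\eps\|y\|_2^2.
\]
Thus $\phi(w)\le\phi(y)$ gives $w^TPw\le2\eps^2+2\eps^3\le4\eps^2$. By Lemma~\ref{lem:basic}(iii), $\|Pw\|\le3\eps$.

Consider the gradient $g=2Kw+c$. For $j\in A$, the optimality of $w$ gives $g_j\ge w^Tg$. For $j\notin A$,
\[
g_j=2(Pw)_j+18\eps\ge12\eps\ge8\eps^2+2\eps+2\eps^3\ge w^Tg.
\]
Hence $u=g-(w^Tg)e$ is nonnegative and $u^Tw=0$, so $L(u)\in\cN_w$. By Lemma~\ref{lem:center},
\[
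K+L(c)=\bigl(K-L(2Kw)\bigr)+L(u)+(w^Tg)E\in\cQ_w.
\]
Since $N'\in\cN_y\subseteq\cN_w$, it follows from \eqref{eq:int} that $\widetilde Q+D\in\cQ_w$. The last assertion follows by scaling and letting $k\to\infty$, since $\cQ^n$ is closed.
\end{proof}

\section{Standard Quadratic Programs Far from Exactness}\label{sec:far}

We now construct a family of instances whose distance to $\cQ^n$ is governed by the stable sets of a graph. We use it to show that the finite description of Section~\ref{sec:finite} is optimal, first as a description and then as an algorithm.

\subsection{A Family of Instances}

The construction uses auxiliary variables in groups of five. The relaxation can use these variables more cheaply than (StQP) can, so they carry almost no weight at a minimizer of a nearby exact instance. Their KKT inequalities then act as linear constraints on the remaining variables.

Let $C\in\cS^5$ be the adjacency matrix of the five-cycle, and put
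\[
H=E-C\in\cN^5,\qquad Y=\tfrac1{200}(18I+11C).
\]
The smallest eigenvalue of $C$ is $-(1+\sqrt5)/2>-18/11$. Together with the Motzkin--Straus theorem \cite{MS}, this gives
\begin{equation}\label{eq:C5}
Y\in\DN^5,\qquad\langle E,Y\rangle=1,\qquad\langle H,Y\rangle=\tfrac9{20},\qquad\nu(H)=\tfrac12.
\end{equation}

Let $s\ge1$ and $k\ge s^2$ be integers, and let $V$ be a disjoint union of finite sets $V_1,\dots,V_k$, called \emph{classes}. A \emph{transversal} is a subset of $V$ with exactly one element in each class. Let $B$ be a symmetric matrix indexed by $V$, with zero diagonal and entries in $\{0,2,4\}$. A set $S\subseteq V$ is \emph{stable} if $B_{vw}=0$ for all $v,w\in S$. The auxiliary indices form the set
\[
U=\bigl\{(T,a):T\subseteq\{1,\dots,k\},\ |T|=s^2,\ a\in\{1,\dots,5\}\bigr\}.
\]
To each index in $V\cup U$, we assign a vector in $\R^k$ of Euclidean norm at most one:
\[
p_v=e_i-\frac1k\,e\quad(v\in V_i),\qquad p_{(T,a)}=\frac1s\sum_{i\in T}e_i.
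\]
Let $P$ be the Gram matrix of these vectors. Let $F$ be the matrix indexed by $U$ with entries $F_{(T,a),(T',b)}=H_{ab}$. With $n=|V|+|U|$, define
\[
Q(B)=P+\begin{bmatrix}B&0\\0&F\end{bmatrix}\in\SPN^n.
\]
The matrix $Q(B)$ depends affinely on $B$, and $\|Q(B)\|\le5$.

\begin{lemma}\label{lem:family}
The following statements hold.
\begin{enumerate}
\item[(i)] If there is a stable transversal, then $Q(B)\in\cQ^n$.
\item[(ii)] If $y\in\Delta_n$ and $\dist(Q(B),\cQ_y)<s/(250k)$, then $A(y)\cap V$ is stable and misses fewer than $s^2$ classes.
\end{enumerate}
In particular, if every stable set misses at least $s^2$ classes, then $\delta(Q(B)/5)\ge s/(1250k)$.
\end{lemma}
\begin{proof}
For (i), let $x$ be uniform on a stable transversal. Then $\sum_jx_jp_j=0$, so $P\in\cP_x$. The second summand of $Q(B)$ lies in $\cN_x$, and Theorem~\ref{thm:GY} applies.

For (ii), choose $Q'\in\cQ_y$ with $\eps:=\|Q'-Q(B)\|<s/(250k)$, and let $S=A(y)\cap V$. If $v,w\in S$ and $B_{vw}>0$, then $d=e_v-e_w$ satisfies
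\[
d^TQ'd\le\|p_v-p_w\|_2^2-2B_{vw}+4\eps\le-2+4\eps<0.
\]
Since $e^Td=0$, this contradicts Lemma~\ref{lem:opt}(i). Hence $S$ is stable.

Let $\mu_T=\sum_ay_{(T,a)}$ and $\mu=\sum_T\mu_T$. We claim that
\begin{equation}\label{eq:mu}
\mu\le80\eps.
\end{equation}
Let $h_1,\dots,h_5$ be vectors with Gram matrix $Y$, and let $h=\sum_ah_a$. By \eqref{eq:C5}, $\|h\|_2=1$, and all inner products among $h,h_1,\dots,h_5$ are nonnegative. Let $X$ be the Gram matrix of the vectors
\[
g_v=y_vh\quad(v\in V),\qquad g_{(T,a)}=\mu_Th_a\quad((T,a)\in U).
\]
These vectors sum to $h$, so $X$ is feasible for (DN-P). We compare $X$ with $yy^T$.

Since $p_{(T,a)}$ does not depend on $a$, we have $\sum_jp_jg_j^T=(\sum_jy_jp_j)h^T$. Taking squared Frobenius norms gives $\langle P,X\rangle=y^TPy$. The matrices $X$ and $yy^T$ agree on $V\times V$, so $B$ contributes equally to both. By \eqref{eq:C5}, the block $F$ contributes $\frac9{20}\mu^2$ at $X$. At $yy^T$, it contributes $u^THu\ge\frac12\mu^2$, where $u_a=\sum_Ty_{(T,a)}$. Hence
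\[
\langle Q(B),X-yy^T\rangle\le-\mu^2/20.
\]
In each of $X$ and $yy^T$, the entries outside $V\times V$ are nonnegative and sum to $1-(1-\mu)^2\le2\mu$. Since $\ell(Q')=y^TQ'y$, we conclude that
\[
0\le\langle Q',X-yy^T\rangle\le-\mu^2/20+4\mu\eps,
\]
which proves \eqref{eq:mu}.

Finally, suppose that $S$ misses all classes $V_i$ with $i\in T$, where $|T|=s^2$. Then $p_{(T,1)}^Tp_v=-s/k$ for every $v\in S$. All entries of $Q(B)$ on $U\times U$ are at most $2$. Using $y^TQ(B)y\ge0$ and Lemma~\ref{lem:opt}(ii), we obtain
\[
-\eps\le y^TQ'y\le(Q'y)_{(T,1)}\le-(1-\mu)\frac sk+2\mu+\eps.
\]
Since $s/k\le1$, this and \eqref{eq:mu} give $s/k\le2\eps+3\mu\le242\eps$, contradicting the choice of $Q'$.
\end{proof}

\subsection{Optimality of the Finite Description}\label{sec:cover}

Take $k=2s^2$, classes of size one, and $B=0$. By Lemma~\ref{lem:family}, the matrix $Q(0)/5$ is exact, but its distance to $\cQ_y$ is at least $1/(2500s)$ whenever $|A(y)|\le s^2$. Hence the square-root rate in Proposition~\ref{prop:grid} cannot be improved uniformly in $n$, even if we allow arbitrary perturbations and arbitrary points with the same bound on the support.

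We next show that using other convex sets in place of the cones $\cQ_y$ does not help. Let $\sigma(n,\eps)$ be the smallest number of convex subsets of $\cS^n$ whose union $\mathcal U$ satisfies
\[
\{Q\in\cQ^n:\|Q\|\le1\}\ \subseteq\ \mathcal U\ \subseteq\ \{Q\in\cS^n:\delta(Q)\le\eps\}.
\]

\begin{theorem}\label{thm:cover}
There is an absolute constant $\kappa>0$ such that, for every $0<\eps\le1/3000$ and all sufficiently large $n$ (depending on $\eps$),
\[
n^{\kappa/\eps^2}\le\sigma(n,\eps)\le n^{\lceil16/\eps^2\rceil}.
\]
The upper bound holds for all $n$ and all $\eps>0$.
\end{theorem}
\begin{proof}
For the upper bound, let $k=\lceil16/\eps^2\rceil$. By Proposition~\ref{prop:grid}, we can use the convex sets $\{Q:\dist(Q,\cQ_y)\le\eps\}$ with $y\in\Delta_{n,k}$.

For the lower bound, let $s=\lfloor1/(3000\eps)\rfloor\ge1/(6000\eps)$ and $k=2s^2$. The size of $U$ depends only on $\eps$. Take $|V|=n-|U|$, with classes of size at least $q=\lfloor|V|/k\rfloor$. Fix $q$ elements in each class, and consider the $q^k$ transversals that they form. Each of these shares more than $s^2$ elements with at most $2^kq^{s^2}$ of them, itself included. A greedy selection therefore gives a family of at least $(q/4)^{s^2}$ transversals, any two of which share at most $s^2$ elements.

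For a member $S$ of this family, let $B^S_{vw}=0$ if $v=w$ or $v,w\in S$, and let $B^S_{vw}=4$ otherwise. By Lemma~\ref{lem:family}(i), we have $Q(B^S)/5\in\mathcal U$. Let $S'$ be another member, and let $B=(B^S+B^{S'})/2$. A stable set for $B$ either has at most one element or lies in $S\cap S'$, so it misses at least $s^2$ classes. By Lemma~\ref{lem:family},
\[
\delta(Q(B)/5)\ge\frac1{2500s}>\eps.
\]
Since $Q(B)/5$ is the midpoint of $Q(B^S)/5$ and $Q(B^{S'})/5$, no convex subset of $\mathcal U$ contains both. Thus $\sigma(n,\eps)\ge(q/4)^{s^2}$, which is at least $n^{s^2/2}$ for large $n$.
\end{proof}

\subsection{The Complexity of Recognizing Exact Instances}\label{sec:complexity}

The last part of the next theorem assumes the Gap Exponential Time Hypothesis (Gap-ETH) \cite{Dinur,MR}, in the following form. There are constants $\alpha,\beta>0$ such that no algorithm with running time $O(2^{\beta m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\alpha m$ clauses.

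\begin{theorem}\label{thm:complexity}
Consider rational matrices $Q\in\cS^n$ with $\|Q\|\le1$, and let $b$ be the encoding length of $Q$.
\begin{enumerate}
\item[(i)] For $0<\eps\le1$, the distance $\delta(Q)$ can be computed with additive error at most $\eps$ in time $n^{O(1/\eps^2)}\,b^{O(1)}$.
\item[(ii)] It is strongly NP-hard to distinguish $Q\in\cQ^n$ from $\delta(Q)\ge1/(250n)$.
\item[(iii)] Under Gap-ETH, there are $\kappa,\eps_0>0$ such that, for each fixed $0<\eps\le\eps_0$, no algorithm with running time $O(b^{\kappa/\eps^2})$ distinguishes $Q\in\cQ^n$ from $\delta(Q)\ge\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $k=\lceil256/\eps^2\rceil$. By Corollary~\ref{cor:grid}, it suffices to compute $\dist(Q,\cQ_y)$ to accuracy $\eps/2$ for each $y\in\Delta_{n,k}$. A nearest point $P+N+\lambda E\in\cQ_y$, decomposed as in Theorem~\ref{thm:GY}, has norm at most $2$. By Lemma~\ref{lem:basic}, it satisfies $|\lambda|\le2$, $\|P\|\le4$, and $\|N\|\le8$. Therefore $\dist(Q,\cQ_y)$ is the minimum of the convex function
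\[
\bigl\|Q-(I-ey^T)K(I-ye^T)-N-\lambda E\bigr\|
\]
over $K\in\PSD^n$, $N\in\cN_y$, and $\lambda\in\R$ with $\|K\|\le4$, $\|N\|\le8$, and $|\lambda|\le2$. Take $K$, $\lambda$, and the free entries of $N$ as coordinates. The feasible set is then a convex body with a polynomial-time separation oracle and with explicit inner and outer balls whose radii have a ratio polynomial in $n$. The ellipsoid method \cite{GLS} approximates the minimum in polynomial time.

Parts (ii) and (iii) use the same reduction. Given a 3-CNF formula with $m\ge k$ clauses, divide the clauses into $k$ groups of size at most $\lceil m/k\rceil$. Let $V_i$ consist of the assignments to the variables of the $i$th group that satisfy all its clauses. Put $B_{vw}=2$ if the partial assignments $v$ and $w$ disagree on some variable, and $B_{vw}=0$ otherwise. Let $Q=Q(B)/5$.

A satisfying assignment gives a stable transversal, and then $Q\in\cQ^n$. Conversely, every stable set extends to an assignment that satisfies all groups whose classes it meets. By Lemma~\ref{lem:family},
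\begin{equation}\label{eq:sound}
\text{if every assignment violates at least $s^2\lceil m/k\rceil$ clauses, then }\ \delta(Q)\ge\frac s{1250k}.
\end{equation}

For (ii), take $k=m$ and $s=1$. Then $5m\le n\le12m$, and $5mQ$ is an integer matrix with entries of absolute value at most $5m$. If the formula is unsatisfiable, then \eqref{eq:sound} gives $\delta(Q)\ge1/(1250m)\ge1/(250n)$.

For (iii), take
\[
r=\lceil2/\alpha\rceil,\qquad s=\lfloor1/(1250r\eps)\rfloor,\qquad k=rs^2.
\]
If $\eps_0$ is small, then $s\ge1$ and $k\ge\kappa_0/\eps^2$, where $\kappa_0=1/(2500^2r)$. For $m\ge k$, we have $s^2\lceil m/k\rceil\le2m/r\le\alpha m$. Thus, if every assignment violates at least $\alpha m$ clauses, then \eqref{eq:sound} gives $\delta(Q)\ge1/(1250rs)\ge\eps$.

For fixed $\eps$, we have $n\le k\,2^{3\lceil m/k\rceil}+5\cdot2^k=O(2^{3m/k})$, and the entries of $Q$ belong to a fixed finite set. Hence $b=O(2^{6m/k})$. The matrix $Q$ is constructed in time $2^{O(m/k)}m^{O(1)}$, which is $O(2^{\beta m})$ if $\eps_0$ is small. With $\kappa=\beta\kappa_0/6$, an algorithm as in (iii) would also run in time $O(2^{\beta m})$, contradicting Gap-ETH.
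\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We have shown that the characterization \eqref{eq:GY} of G\"okmen and Y{\i}ld{\i}r{\i}m is stable, uniformly in the dimension and with optimal exponent $1/3$, and that a linear perturbation always suffices. We have also determined, up to a constant factor in the exponent, the number of convex sets needed to describe the exact instances to a given accuracy. Under Gap-ETH, the same count governs the time needed to recognize them. Theorem~\ref{thm:complexity}(iii) is the only conditional result of the paper.

We have not optimized the constants, and the best constant in \eqref{eq:main} is unknown. Proposition~\ref{prop:interior} answers only part of the topological question raised in \cite{GY}. For example, it does not determine the connected components of $\cS^n\setminus\cQ^n$. It would also be interesting to know whether a dimension-free bound like \eqref{eq:main} holds for higher levels of the sum-of-squares hierarchy for (StQP).

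\begin{thebibliography}{99}
\small

\bibitem{Bhardwaj} A.~Bhardwaj. The complexity of recognizing SDP exactness for the maximum cut problem. arXiv:2609.03508, 2026.

\bibitem{BDDK} G.~Blekherman, S.~S. Dey, A.~Dunbar, and B.~Kocuk. Copositive matrices with ordered off-diagonal entries. arXiv:2605.15970, 2026.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Bomze} I.~M. Bomze. On standard quadratic optimization problems. \emph{J. Global Optim.}, 13:369--387, 1998.

\bibitem{BdK} I.~M. Bomze and E.~de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. \emph{J. Global Optim.}, 24:163--185, 2002.

\bibitem{BDKRQT} I.~M. Bomze, M.~D\"ur, E.~de Klerk, C.~Roos, A.~J. Quist, and T.~Terlaky. On copositive programming and standard quadratic optimization problems. \emph{J. Global Optim.}, 18:301--320, 2000.

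\bibitem{BR} A.~Br{\o}ndsted and R.~T. Rockafellar. On the subdifferentiability of convex functions. \emph{Proc. Amer. Math. Soc.}, 16:605--611, 1965.

\bibitem{BP} S.~Busygin and D.~V. Pasechnik. On NP-hardness of the clique partition -- independence number gap recognition and related problems. \emph{Discrete Math.}, 306:460--463, 2006.

\bibitem{CCK} P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai, and L.~Trevisan. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. In \emph{Proc. FOCS}, 2017.

\bibitem{Chen} X.~Chen. Exactness of the DNN relaxation for random standard quadratic programs. arXiv:2605.11456, 2026.

\bibitem{CAPT} D.~Cifuentes, S.~Agarwal, P.~A. Parrilo, and R.~R. Thomas. On the local stability of semidefinite relaxations. arXiv:1710.04287, 2017.

\bibitem{CHS} D.~Cifuentes, C.~Harris, and B.~Sturmfels. The geometry of SDP-exactness in quadratic optimization. arXiv:1804.01796, 2018.

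\bibitem{Diananda} P.~H. Diananda. On non-negative forms in real variables some or all of which are non-negative. \emph{Proc. Cambridge Philos. Soc.}, 58:17--25, 1962.

\bibitem{Dinur} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

\bibitem{FGLSS} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{J. ACM}, 43:268--292, 1996.

\bibitem{GY} Y.~G. G\"okmen and E.~A. Y{\i}ld{\i}r{\i}m. On standard quadratic programs with exact and inexact doubly nonnegative relaxations. arXiv:2002.12659, 2020.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{MR} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{Proc. ICALP}, 2017.

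\bibitem{MS} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17:533--540, 1965.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Sturm} J.~F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.}, 10:1228--1248, 2000.

\bibitem{Vargas} L.~F. Vargas. On the hardness of deciding the finite convergence of Lasserre hierarchies. arXiv:2401.12613, 2024.

\end{thebibliography}

\end{document}
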